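\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=2.8cm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\A{\mathcal{A}}
\def\LL{\mathcal{L}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title[A sharp reverse Saint-Venant inequality]{A sharp reverse Saint-Venant inequality\\ for planar sets without holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the perimeter, area and torsional rigidity of a bounded Lipschitz planar set without holes satisfy
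$$P(\O)^2-4\pi|\O|\ge6\pi\big(|\O|-\sqrt{8\pi T(\O)}\,\big),$$
with equality only for discs, and that $6\pi$ is the best constant. It follows that, among such sets of area $\pi R^2$, the disc minimizes $P+\gamma T$ exactly when $\gamma R^3\le6$. For the scaling free functional $P(\O)T^q(\O)|\O|^{-2q-1/2}$ on the same class, the disc is optimal exactly up to an exponent $q_*$, which we locate in $[0.31,11/30)$. At $q_*$ the disc coexists with a non-circular minimizer of the relaxed problem.
\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

Among planar sets of given area, the disc has the least perimeter $P$ and the greatest torsional rigidity $T$. When a cost increases with both quantities, the two terms therefore compete. This paper is about the question of when the disc remains optimal.

Briani, Buttazzo and Prinari studied this competition through the functional
\be\label{Fq}
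F_q(\O)=\frac{P(\O)T^q(\O)}{|\O|^{2q+1/2}},\qquad q>0.
\ee
Its infimum over all smooth sets is zero \cite{BBP20}, because small holes lower the torsion at almost no cost in perimeter. In \cite{BBP21} they showed that, once the number of holes is bounded, a relaxed minimizer exists for $q<1/2$. The minimizers are not identified there. To decide whether they are discs, one has to know how much torsion a set can lose for a given excess of perimeter.

We answer this with a sharp constant for bounded Lipschitz sets without holes. Every such set satisfies the Bonnesen-type inequality
\be\label{main}
P(\O)^2-4\pi|\O|\ge6\pi\Big(|\O|-\sqrt{8\pi T(\O)}\Big),
\ee
in which $\sqrt{8\pi T(\O)}$ is the area of the disc with the same torsion as $\O$. As a consequence, if $B$ is a disc with $|B|=|\O|$, then
\be\label{deficit}
\frac{T(B)-T(\O)}{T(B)}\le\frac83\,\frac{P(\O)-P(B)}{P(B)}.
\ee
Neither convexity nor closeness to a disc is assumed. The constants $6\pi$ and $8/3$ are optimal, even among convex sets. If one hole is allowed, no inequality of this kind holds.

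The closest earlier result is the lower bound for $T$ of Payne and Weinberger \cite{PW}, which refines P\'olya's bound \cite{polya60} and, like it, uses interior parallels. Near the disc it gives \eqref{deficit} with $4$ in place of $8/3$, and we know of no improvement since. For the first Dirichlet eigenvalue, Nitsch \cite{Ni} found the best constant of the analogous inequality in the limit of smooth perturbations of a ball. For the logarithmic capacity, Niebel \cite{Nie} recently obtained a global inequality and the exact range in which the disc minimizes perimeter plus logarithmic energy among convex sets of given area. Corollary \ref{coro.sum} is an interior counterpart of his result. The quantitative Saint-Venant inequality of \cite{BDV} goes in the other direction: it bounds $T(B)-T(\O)$ from below.

Our proof starts from Carleman's proof of the isoperimetric inequality \cite{Ca}, based on the square root of the derivative of a conformal map, a device also used in \cite{Nie}. It has three steps:
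\begin{itemize}
\item[-]the area and the torsion are expressed through a Hankel matrix $C$, and $P^2-4\pi|\O|$ through the distance from $C$ to a certain matrix of rank one;
\item[-]the conformal map is normalized by a barycenter condition, as in \cite{He};
\item[-]under this condition, we exhibit a second matrix of rank one which is closer to $C$ by a factor $\sqrt{2/3}$.
\end{itemize}
The first two steps are classical, and the idea that a barycenter condition improves a conformally invariant inequality is familiar from \cite{OPS}. The third step is the new one. It also gives a sharp lower bound for the analytic content of $\O$.

Section \ref{spre} fixes the notation and lists the results. Section \ref{sconf} contains the first two steps and Section \ref{shan} the third. Inequalities \eqref{main} and \eqref{deficit} are proved in Section \ref{ssharp}, and they are applied to $F_q$ in Section \ref{scrit}.

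\section{Preliminaries}\label{spre}

For a bounded open set $\O\subset\R^2$ we put $T(\O)=\int_\O u$, where $u\in H^1_0(\O)$ solves $-\Delta u=1$. The letter $B$ always denotes a disc; if its radius is $R$, then $T(B)=\pi R^4/8$.

Following \cite{BBP21}, $\A_0$ is the class of nonempty bounded open sets whose complement has no bounded component. We write $\LL$ for the class of Lipschitz sets in $\A_0$. A set in $\LL$ is a finite union of Jordan domains with disjoint closures, and its perimeter is the length of its boundary. We set
$$m_{q,0}=\inf\{F_q(\O)\ :\ \O\in\LL\}.$$
For $\O\in\A_0$, the relaxed functional $\F_{q,0}(\O)$ is the infimum of $\liminf_nF_q(\O_n)$ over the equi-bounded sequences in $\LL$ whose complements converge to that of $\O$ in the Hausdorff distance. It agrees with $F_q$ on $\LL$, and its infimum is $m_{q,0}$ (\cite[Corollary 5.7]{BBP21}).

We use the scaling free coordinates
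$$x(\O)=\frac{4\pi|\O|}{P(\O)^2},\qquad y(\O)=\frac{8\pi T(\O)}{|\O|^2}.$$
Both equal $1$ for a disc. By the isoperimetric and Saint-Venant inequalities, both lie in $(0,1)$ for every other set in $\LL$. Moreover
\be\label{ratio}
F_q(\O)=F_q(B)\,y^qx^{-1/2},\qquad F_q(B)=2\sqrt\pi\,(8\pi)^{-q}.
\ee
Identifying $\R^2$ with $\mathbb C$, the {\it analytic content} of $\O$ is
$$\lambda(\O)=\inf\Big\{\sup_{w\in\O}|\bar w-\varphi(w)|\ :\ \varphi\text{ bounded and holomorphic in }\O\Big\}.$$

The following bounds are known for $\O\in\LL$.
\begin{itemize}
\item[-]The inequalities of Khavinson and Alexander (see \cite{GK}):
$$\frac{2|\O|}{P(\O)}\le\lambda(\O)\le\sqrt{\frac{|\O|}\pi}.$$
\item[-]The inequality of Payne and Weinberger \cite{PW}:
\be\label{PW}
y\ge\Phi(x):=\sum_{n\ge1}\frac{4x^n}{n(n+1)(n+2)}=\frac{3x^2-2x-2(1-x)^2\log(1-x)}{x^2}.
\ee
Here $\Phi(1)=1$, and the first term of the series is P\'olya's bound $y\ge2x/3$.
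\end{itemize}
We recall how \eqref{PW} is obtained in this normalization. Let $A(t)$ be the area of the interior parallel set at distance $t$, and let $L=-A'$. Sz.-Nagy's bound $L(t)\le P-2\pi t$ gives $L^2\le P^2-4\pi(|\O|-A)$. Hence P\'olya's estimate $T\ge\int A^2/L\,dt$ yields
$$T(\O)\ge\int_0^{|\O|}\frac{s^2\,ds}{P^2-4\pi|\O|+4\pi s},$$
which is \eqref{PW}. Both ingredients can be found in \cite[Theorem 3.6 and proof of Theorem 5.1]{BBP21}. Since $\Phi'(1)=2$, inequality \eqref{PW} cannot show that the disc minimizes $F_q$ for any $q>1/4$.

Our results are as follows.
\begin{itemize}
\item[-]Inequality \eqref{main} holds in $\LL$, and so does the inequality obtained by replacing $\sqrt{8\pi T}$ with $\pi\lambda^2$. In both, $6\pi$ is the best constant (Theorem \ref{theo.main}).
\item[-]For $\gamma\ge0$, the disc minimizes $P+\gamma T$ among the sets in $\LL$ of area $\pi R^2$ if and only if $\gamma R^3\le6$ (Corollary \ref{coro.sum}).
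\item[-]There is $q_*\in[0.31,11/30)$ such that the disc minimizes $F_q$ in $\LL$ if and only if $q\le q_*$. The functional $\F_{q_*,0}$ also has a minimizer which is not a disc (Theorem \ref{theo.crit}).
\end{itemize}

\section{Conformal representation}\label{sconf}

In this section $\O$ is a Jordan domain with rectifiable boundary, $P(\O)$ is the length of that boundary, and $f(z)=\sum_{n\ge0}a_nz^n$ maps the unit disc $\D$ conformally onto $\O$. Then $f'$ has no zeros, it belongs to the Hardy space $H^1$, and $|f'(e^{i\theta})|\,d\theta$ is the pull-back of arclength (see \cite[Chapter 3]{Du}). We may therefore write
$$f'=g^2,\qquad g(z)=\sum_{j\ge0}g_jz^j,\qquad\|g\|^2:=\sum_{j\ge0}|g_j|^2<\infty,\qquad g_0\ne0.$$

To any sequence $g\in\ell^2$ we associate two matrices, indexed by $j,k\ge0$:
\be\label{defC}
(g\otimes g)_{jk}=g_jg_k,\qquad C_{jk}=c_{j+k},\quad\text{where}\quad c_n=\frac1{n+1}\sum_{j=0}^ng_jg_{n-j}.
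\ee
For the function $g$ above we have $c_n=a_{n+1}$. We denote by $\|\cdot\|_2$ the Hilbert--Schmidt norm of a matrix and by $\|\cdot\|_{op}$ its operator norm on $\ell^2$. Since $C$ is obtained by averaging $g\otimes g$ along each antidiagonal, we have
\be\label{pyth}
\|g\otimes g-C\|_2^2=\|g\|^4-\|C\|_2^2.
\ee

The next lemma collects known facts. The formula for $T$ is due to P\'olya and Szeg\H o \cite{PS}; see \cite[Section 14]{Wa} for its Hankel form, and \cite{OR} for a related use of Hankel operators. We include its short derivation.

\begin{lemm}\label{lem.rep}
We have
$$P(\O)=2\pi\|g\|^2,\quad|\O|=\pi\|C\|_2^2,\quad\lambda(\O)=\|C\|_{op},\quad T(\O)=\frac\pi8\|CC^*\|_2^2.$$
In particular $\pi\lambda(\O)^2\le\sqrt{8\pi T(\O)}$.
\end{lemm}

\begin{proof}
The first identity is Parseval's, and the second is the area formula $|\O|=\pi\sum n|a_n|^2$. By the maximum principle for bounded harmonic functions, $\lambda(\O)$ is the distance from $\bar f$ to $H^\infty$ in $L^\infty(\partial\D)$. This distance equals $\|C\|_{op}$ by Nehari's theorem \cite{Ne}.

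For the torsion we may assume that $a_0=0$. We may also assume that $f$ is holomorphic near $\overline\D$. Indeed, as $r\uparrow1$ we have $T(f(r\D))\to T(\O)$, and the matrix associated with $f(rz)$ tends to $C$ in the Hilbert--Schmidt norm. The torsion function is then given by
$$u(f(z))=\frac14\sum_{m,n\ge1}a_m\bar a_nz^m\bar z^n\big(|z|^{-2\min(m,n)}-1\big),$$
since the right-hand side vanishes on $\partial\D$ and differs from $-|f|^2/4$ by a harmonic function. Multiplying by $|f'|^2$ and integrating over $\D$, we get
\begin{align*}
T(\O)&=\frac\pi4\sum_{m+m'=n+n'}\frac{\min(m,n)\min(m',n')}{m+m'}\,a_ma_{m'}\bar a_n\bar a_{n'}\\
&=\frac\pi8\sum_{m+m'=n+n'}\min(m,m',n,n')\,a_ma_{m'}\bar a_n\bar a_{n'},
\end{align*}
where the second line follows by symmetrizing in $n$ and $n'$. On the other hand,
$$\|CC^*\|_2^2=\sum_{i,j,k,l\ge0}a_{i+j+1}\,a_{k+l+1}\,\bar a_{k+j+1}\,\bar a_{i+l+1}.$$
Given $m+m'=n+n'$, the four subscripts equal $m,m',n,n'$ for exactly $\min(m,m',n,n')$ quadruples $(i,j,k,l)$. For instance, if $m$ is the smallest, each $i\in\{0,\dots,m-1\}$ determines one of them. This proves the formula for $T$. The last assertion follows from $\|C\|_{op}^2\le\|CC^*\|_2$.
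\end{proof}

We now use the freedom in the choice of $f$, by the argument of Hersch \cite{He}.

\begin{lemm}\label{lem.bar}
The conformal map $f$ can be chosen so that
\be\label{bar}
\sum_{j\ge0}g_{j+1}\bar g_j=0.
\ee
\end{lemm}

\begin{proof}
Let $\nu$ be the probability measure $|f'|\,d\theta/P(\O)$ on $\partial\D$. Condition \eqref{bar} says that $\int z\,d\nu=0$. For $w\in\D$ put $M_w(z)=(z-w)/(1-\bar wz)$. Since $\nu$ has no atoms, dominated convergence shows that $w\mapsto\int M_w\,d\nu$ extends continuously to $\overline\D$, with value $-w$ for $|w|=1$. By Brouwer's theorem it vanishes at some $w\in\D$. Replacing $f$ by $f\circ M_w^{-1}$ replaces $\nu$ by its image under $M_w$, which has barycenter zero.
\end{proof}

\section{Approximation by matrices of rank one}\label{shan}

We show that, under \eqref{bar}, the approximation $g\otimes g$ of $C$ can be improved by a fixed factor. The estimate is made on one antidiagonal at a time. The last term in \eqref{defD} will disappear when the antidiagonals are added up.

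\begin{lemm}\label{lem.diag}
Let $n\ge1$ and let $X_0,\dots,X_n$ be complex numbers with $X_j=X_{n-j}$ and with mean $\mu$. Put $Y_0=Y_n=\frac23X_0$ and $Y_j=\frac49X_j$ for $0<j<n$. Then
\be\label{defD}
D:=54\sum_{j=0}^n|X_j-\mu|^2-81\sum_{j=0}^n|Y_j-\mu|^2+30\re\sum_{j=0}^{n-1}X_{j+1}\bar X_j\ge0.
\ee
If $n\ne2$, equality holds only when all the $X_j$ vanish.
\end{lemm}

\begin{proof}
Set
$$G_j=X_j-\mu,\qquad S=\sum_{j=1}^{n-1}|G_j|^2,\qquad H=\re\sum_{j=0}^{n-1}G_{j+1}\bar G_j.$$
Since $G_n=G_0$ and the $G_j$ have mean zero,
\be\label{sumG}
\sum_{j=1}^{n-1}G_j=-2G_0.
\ee
Using \eqref{sumG} we compute the three sums in \eqref{defD}:
\begin{align*}
\sum_{j=0}^n|X_j-\mu|^2&=S+2|G_0|^2,\\
81\sum_{j=0}^n|Y_j-\mu|^2&=\sum_{j=1}^{n-1}|4G_j-5\mu|^2+2|6G_0-3\mu|^2\\
&=16S+72|G_0|^2+(25n-7)|\mu|^2+8\re(\bar\mu G_0),\\
\re\sum_{j=0}^{n-1}X_{j+1}\bar X_j&=H+n|\mu|^2-2\re(\bar\mu G_0).
\end{align*}
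Therefore
\be\label{DQ}
D=(5n+7)|\mu|^2-68\re(\bar\mu G_0)+Q,
\ee
where
\be\label{defQ}
Q=38S+36|G_0|^2+30H=6|G_0|^2+8S+15\sum_{j=0}^{n-1}|G_j+G_{j+1}|^2.
\ee

If $n=1$, then $G_0=G_1=0$ and $D=12|X_0|^2$. If $n=2$, then $G_1=-2G_0$, so that $Q=68|G_0|^2$ and $D=17|\mu-2G_0|^2$.

Let now $n\ge3$. The indices $1$ and $n-1$ are distinct, so $S\ge2|G_1|^2$. By \eqref{sumG},
$$\sum_{j=1}^{n-2}(G_j+G_{j+1})=-2(2G_0+G_1).$$
We drop the terms $j=0$ and $j=n-1$ from the last sum in \eqref{defQ} and apply the Cauchy--Schwarz inequality to the other $n-2$. This gives
$$Q\ge6|G_0|^2+16|G_1|^2+\frac{60}{n-2}|2G_0+G_1|^2.$$
Since $34G_0=4G_0-15G_1+15(2G_0+G_1)$, a second application of the Cauchy--Schwarz inequality yields
$$|34G_0|^2\le\Big(\frac{16}6+\frac{225}{16}+\frac{225(n-2)}{60}\Big)Q=\frac{180n+443}{48}\,Q\le(4n+9)Q.$$
Inserting this in \eqref{DQ}, we obtain
$$D\ge(n-2)|\mu|^2+\Big(\sqrt{4n+9}\,|\mu|-\sqrt Q\Big)^2\ge0.$$
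If $D=0$, then $\mu=0$ and $Q=0$, and by \eqref{defQ} all the $X_j$ vanish.
\end{proof}

\begin{prop}\label{prop.rank}
Let $g\in\ell^2$ satisfy \eqref{bar} and $g_0\ne0$, let $C$ be given by \eqref{defC}, and let
$$h=\big(g_0,\tfrac23g_1,\tfrac23g_2,\tfrac23g_3,\dots\big).$$
Then
\be\label{rank}
\|h\otimes h-C\|_2^2\le\frac23\,\|g\otimes g-C\|_2^2,
\ee
and equality holds only if $g_j=0$ for every $j\ge1$.
\end{prop}

\begin{proof}
For each $n\ge1$ we apply Lemma \ref{lem.diag} to $X_j=g_jg_{n-j}$, and we call $D_n$ the quantity in \eqref{defD}. With this choice $\mu=c_n$ and $Y_j=h_jh_{n-j}$. The antidiagonal $n=0$ contributes nothing to either side of \eqref{rank}, because $h_0^2=g_0^2=c_0$. Setting $k=n-j-1$, we find
$$\sum_{n\ge1}\sum_{j=0}^{n-1}g_{j+1}g_{n-j-1}\,\bar g_j\bar g_{n-j}=\sum_{j,k\ge0}(g_{j+1}\bar g_j)(\bar g_{k+1}g_k)=\Big|\sum_{j\ge0}g_{j+1}\bar g_j\Big|^2=0,$$
all the series being absolutely convergent. Hence
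$$54\|g\otimes g-C\|_2^2-81\|h\otimes h-C\|_2^2=\sum_{n\ge1}D_n\ge0,$$
which is \eqref{rank}. If equality holds, every $D_n$ vanishes. From $D_1=0$ we get $g_0g_1=0$, and from $D_{2j}=0$ we get $g_j^2=0$ for every $j\ge2$.
\end{proof}

\section{The sharp inequality}\label{ssharp}

\begin{theo}\label{theo.main}
Every $\O\in\LL$ satisfies
\begin{align}
P(\O)^2-4\pi|\O|&\ge6\pi\big(|\O|-\pi\lambda(\O)^2\big),\label{mainl}\\
P(\O)^2-4\pi|\O|&\ge6\pi\big(|\O|-\sqrt{8\pi T(\O)}\,\big).\label{mainT}
\end{align}
In each of them equality holds if and only if $\O$ is a disc. In neither can $6\pi$ be replaced by a larger constant, even for convex sets.
\end{theo}

\begin{proof}
For a disc both sides vanish. Suppose next that $\O$ is connected and is not a disc. We choose $f$ as in Lemma \ref{lem.bar}; then $g$ is not constant. With $h$ as in Proposition \ref{prop.rank}, we have $|\sum_{j,k}C_{jk}\bar h_j\bar h_k|\le\|C\|_{op}\|h\|^2$, and so
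$$\|h\otimes h-C\|_2^2\ge\|C\|_2^2-2\|C\|_{op}\|h\|^2+\|h\|^4\ge\|C\|_2^2-\|C\|_{op}^2.$$
Together with \eqref{pyth} and Proposition \ref{prop.rank}, this gives
$$\|g\|^4-\|C\|_2^2>\frac32\big(\|C\|_2^2-\|C\|_{op}^2\big).$$
We multiply by $4\pi^2$ and use Lemma \ref{lem.rep}. This proves \eqref{mainl}, and hence \eqref{mainT}, with strict inequality.

Now let $\O$ have components $\O^1,\dots,\O^N$, with $N\ge2$, and let $\O^1$ have the largest perimeter. By the isoperimetric inequality,
$$P(\O)^2\ge P(\O^1)^2+3\sum_{i\ge2}P(\O^i)^2\ge P(\O^1)^2+12\pi\sum_{i\ge2}|\O^i|.$$
Thus $P(\O)^2-10\pi|\O|>P(\O^1)^2-10\pi|\O^1|$. Since $\lambda(\O)\ge\lambda(\O^1)$ and $T(\O)\ge T(\O^1)$, the inequalities for $\O^1$ imply the strict inequalities for $\O$.

Finally, the ellipse $E_\eps$ with semiaxes $e^{\eps}$ and $e^{-\eps}$ has area $\pi$ and satisfies
\be\label{ellipse}
P(E_\eps)=2\pi\Big(1+\frac34\eps^2+O(\eps^4)\Big),\qquad T(E_\eps)=\frac{\pi}{8\cosh2\eps}=\frac\pi8\big(1-2\eps^2+O(\eps^4)\big).
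\ee
Both sides of \eqref{mainT} are then $6\pi^2\eps^2+O(\eps^4)$, so its constant is optimal. The same follows for \eqref{mainl}, because $\pi\lambda(E_\eps)^2\le\sqrt{8\pi T(E_\eps)}$.
\end{proof}

In the coordinates of Section \ref{spre}, inequality \eqref{mainT} reads
\be\label{mainxy}
x\sqrt y\ge\frac{5x-2}3,
\ee
and it is strict unless $\O$ is a disc.

\begin{coro}\label{coro.sum}
Let $\O\in\LL$ have the same area as a disc $B$ of radius $R$. Then \eqref{deficit} holds, with equality only if $\O$ is a disc, and $8/3$ is the best constant. For $\gamma\ge0$, the disc solves the problem
$$\min\big\{P(\O)+\gamma T(\O)\ :\ \O\in\LL,\ |\O|=\pi R^2\big\}$$
if and only if $\gamma R^3\le6$. In that case it is the only solution, up to translations.
\end{coro}

\begin{proof}
Let $\O$ be different from a disc, and put $p=P(\O)/P(B)=x^{-1/2}>1$. We have to show that $1-y<\frac83(p-1)$. This is clear if $p\ge11/8$. Otherwise \eqref{mainxy} gives $\sqrt y\ge(5-2p^2)/3>0$, so that
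$$y\ge\frac{(5-2p^2)^2}9=1-\frac83(p-1)+\frac49(p-1)^2(p^2+2p-2)>1-\frac83(p-1).$$
By \eqref{ellipse}, the ratio $(1-y)/(p-1)$ tends to $8/3$ along the ellipses $E_\eps$. The remaining statements follow from the identity
$$P(\O)+\gamma T(\O)-P(B)-\gamma T(B)=2\pi R\Big(p-1-\frac{\gamma R^3}{16}(1-y)\Big).\qedhere$$
\end{proof}

\begin{rem}
The topological assumption is necessary. For the annulus with radii $r$ and $1$ we have
$$P^2-4\pi|\O|=8\pi^2r(1+r),\qquad T=\frac\pi8\Big(1-r^4-\frac{(1-r^2)^2}{\log(1/r)}\Big).$$
As $r\to0$, the perimeter deficit is of order $r$ and the torsion deficit is of order $1/\log(1/r)$. So \eqref{main} and \eqref{deficit} fail for sets with one hole, whatever positive constants are used.
\end{rem}

\begin{rem}
Consider a planar drop $\O\in\LL$ of unit density and surface tension $\sigma>0$, whose velocity field $v$ has constant vorticity $\omega$. Testing $\operatorname{curl}v=\omega$ with the torsion function gives $\int_\O|v|^2\ge\omega^2T(\O)$, with equality for the flow with stream function $\omega u$. The least energy of the drop is thus $\sigma P(\O)+\frac12\omega^2T(\O)$. By Corollary \ref{coro.sum}, the rigidly rotating disc of radius $R$ has the least energy among all such drops with the same area and vorticity if and only if $\omega^2R^3\le12\sigma$. See \cite{LS} for the equations of motion and for a conditional stability result for rotating circles.
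\end{rem}

\section{The critical exponent}\label{scrit}

By \eqref{ratio} and \eqref{mainxy}, for every $q<3/8$ the disc minimizes $F_q$ among the sets in $\LL$ with $x$ close enough to $1$. By \eqref{ellipse} this fails for $q>3/8$. In view of Corollary \ref{coro.sum}, one might expect the disc to be a global minimizer up to $q=3/8$. It is not: a set at a definite distance from it takes over first.

\begin{theo}\label{theo.crit}
There is an exponent $q_*$, with $0.31\le q_*<11/30$, having the following properties.
\begin{enumerate}
\item[(i)]If $0<q\le q_*$, discs minimize $F_q$ in $\LL$, so that $m_{q,0}=2\sqrt\pi\,(8\pi)^{-q}$. If $q<q_*$, they are the only minimizers in $\LL$. If $q>q_*$, they are not minimizers.
\item[(ii)]If $q\le11/30$, every $\O\in\LL$ which is not a disc and satisfies $F_q(\O)\le F_q(B)$ has
$$(2/3)^{11/4}\le x(\O)<0.98.$$
\item[(iii)]Besides the discs, $\F_{q_*,0}$ has a minimizer $\O^\star\in\A_0$ with $y(\O^\star)\le0.98$.
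\end{enumerate}
\end{theo}

\begin{proof}
We define
$$q_*=\inf\Big\{\frac{\log x(\O)}{2\log y(\O)}\ :\ \O\in\LL,\ \O\text{ is not a disc}\Big\}.$$
Then (i) follows at once from \eqref{ratio}.

\smallskip
{\it The bound $q_*\ge0.31$.} We have to prove that $y\ge x^{50/31}$ in $\LL$. Let $x_0=0.815$. The function $(5x-2)/3-x^{56/31}$ is concave and vanishes at $1$. It is positive at $x_0$, since
$$(5x_0-2)/3>0.6916,\qquad x_0^{56/31}<0.6911.$$
So for $x\in[x_0,1]$ the claim follows from \eqref{mainxy}.

The function $t\mapsto e^{-50t/31}\Phi(e^t)$ is convex on $(-\infty,0]$, being a sum of exponentials with positive coefficients, and it equals $1$ at $t=0$. It exceeds $1$ at $t=\log x_0$, since
$$\Phi(x_0)>0.7198,\qquad x_0^{50/31}<0.7190.$$
Hence it exceeds $1$ for all $t\le\log x_0$, and for $x\le x_0$ the claim follows from \eqref{PW}.

\smallskip
{\it The bound $q_*<11/30$.} Let $g(z)=(1-z^2/\sqrt3)^{-1}$ and $f'=g^2$. Since $\arcsin(1/\sqrt3)<\pi/4$, we have $\re f'>0$ in a disc larger than $\D$. Thus $f$ is injective there, and $\O=f(\D)$ belongs to $\LL$. Here $\|g\|^2=3/2$, while $c_{2m+1}=0$ and $c_{2m}=3^{-m/2}(m+1)/(2m+1)$. Put
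$$a=\sum_{m\ge0}(2m+1)c_{2m}^2=\frac32+\frac{\sqrt3}4\operatorname{artanh}\frac1{\sqrt3}>1.785,\qquad b=\sum_{m\ge0}c_{2m}^2<1.206.$$
The bound on $b$ is obtained by adding the first six terms and using $c_{2m}^2\le(7/13)^23^{-m}$ for $m\ge6$.

The matrix $C$ splits into two blocks, one for the even indices and one for the odd ones. The entry $c_{2m}$ appears $m+1$ times in the first block and $m$ times in the second. Their squared Hilbert--Schmidt norms are therefore $(a+b)/2$ and $(a-b)/2$, and
$$\|CC^*\|_2^2\le\Big(\frac{a+b}2\Big)^2+\Big(\frac{a-b}2\Big)^2=\frac{a^2+b^2}2.$$
By Lemma \ref{lem.rep}, $x=4a/9>0.7933$ and
$$y\le\frac12\Big(1+\frac{b^2}{a^2}\Big)<0.7283<0.729<x^{15/11}.$$
This means that $\log x/(2\log y)<11/30$.

\smallskip
{\it Proof of (ii).} By \eqref{ratio}, such a set satisfies $y\le x^{1/(2q)}\le x^{15/11}$. The lower bound for $x$ then follows from $y\ge2x/3$. Moreover, the strict form of \eqref{mainxy} gives $(5x-2)/3<x^{37/22}$. The concave function $(5x-2)/3-x^{37/22}$ vanishes at $1$ and is positive at $0.98$, because $0.98^{37/22}<0.9666<2.9/3$. Hence $x<0.98$.

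\smallskip
{\it Proof of (iii).} Take $q_n\downarrow q_*$ with $q_*<q_n\le11/30$, and sets $\O_n\in\LL$ with $F_{q_n}(\O_n)<F_{q_n}(B)$.

We may assume that $\O_n$ is connected. Indeed, let $q\le1/2$ and $s=2q+1/2\le1+q$, and suppose that every component $\O^i$ of a set $\O\in\LL$ has $F_q(\O^i)\ge F_q(B)$. Put $\alpha_i=P(\O^i)/P(\O)$ and $\beta_i=T(\O^i)/T(\O)$, so that $\sum_i\alpha_i=\sum_i\beta_i=1$. Adding the areas of the components and using H\"older's inequality, we get
$$\Big(\frac{F_q(B)}{F_q(\O)}\Big)^{1/s}\le\sum_i(\alpha_i\beta_i^q)^{1/s}\le\sum_i(\alpha_i\beta_i^q)^{1/(1+q)}\le1.$$
So a set which does better than the disc has a component which does so too.

After scaling and translating, we have $P(\O_n)=1$ and $0\in\O_n$, so the sequence is equi-bounded. By (ii) the areas $|\O_n|$ are bounded away from zero. So are the inradii, which are at least $|\O_n|/P(\O_n)$ by Sz.-Nagy's bound. Along a subsequence, the complements of the $\O_n$ therefore converge in the Hausdorff distance to the complement of a nonempty set $\O^\star\in\A_0$. By \v Sver\'ak's theorem and the continuity of the area under a perimeter bound (\cite[Theorems 4.1 and 4.7]{BBP21}), we have $T(\O_n)\to T(\O^\star)$ and $|\O_n|\to|\O^\star|$. Since $y(\O_n)\le x(\O_n)<0.98$, it follows that $0<y(\O^\star)\le0.98$. Finally, by \eqref{ratio},
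$$\frac{F_{q_*}(\O_n)}{F_{q_*}(B)}=y(\O_n)^{q_*-q_n}\,\frac{F_{q_n}(\O_n)}{F_{q_n}(B)}\le y(\O_n)^{q_*-q_n}\to1.$$
Thus $\F_{q_*,0}(\O^\star)\le F_{q_*}(B)=m_{q_*,0}$, and $\O^\star$ is a minimizer.
\end{proof}

\section{Conclusions}\label{sconc}

For planar sets without holes, the sum and the product of perimeter and torsion behave differently. For $P+\gamma T$ at fixed area, the disc is the global minimizer for as long as it is stable under elliptic perturbations. For $F_q$, it stops being the global minimizer at $q_*<11/30$, while it is still stable. We have not determined the exact value of $q_*$, nor the shape or the regularity of the second minimizer $\O^\star$.

Ellipses and annuli show that neither the constant nor the topological assumption in \eqref{main} can be improved. It remains open whether the constant given by ellipses is also the global one when $\sqrt{8\pi T(\O)}$ is replaced by the area of the disc with the same first Dirichlet eigenvalue as $\O$. The same question can be asked for the torsion of convex sets in higher dimensions. Our proof depends on Lemma \ref{lem.rep} and does not apply to either case.

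\end{document}
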